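# Recursive estimators of integrated squared derivatives of a drifting density: minimax rates, and efficiency under diffusive drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokkadem and Pelletier estimated $\int[f^{(m)}]^2$ recursively from an i.i.d. sample with the efficient mean squared error $4c_m/n$. We extend their theorem to observations whose density changes over time. The densities are bounded and have Besov smoothness $p>m$, and the observations are independent given the densities. For Hölder drift of known size, measured in a Sobolev norm, we find the minimax rate up to constants. A recursion with one stepsize per resolution level attains it. For diffusive drift of size $\delta\to0$, the efficient risk is $4c_m\delta\coth(n\delta)$. The recursion attains it if $p>2m+1/4$, and already if $p>2m+1/8$ when $n$ is large enough relative to $1/\delta$. The threshold $2m+1/8$ cannot be lowered.

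## 1 Introduction

The estimation of $I(f)=\int_{\mathbb R}[f^{(m)}]^2$ from an i.i.d. sample is well understood. Hall and Marron (1987) obtained the parametric rate for smooth densities. Bickel and Ritov (1988) showed that efficiency is possible for smoothness $p>2m+1/4$, and that below this value the best mean squared error (MSE) has order $n^{-8(p-m)/(4p+1)}$. Simpler estimators are due to Laurent (1996) and Giné and Nickl (2008), and adaptive ones to Efromovich and Low (1996) and Laurent (2005).

Mokkadem and Pelletier (2020) studied the recursion
$$\hat I_n=(1-\gamma_n)\hat I_{n-1}+\gamma_n\frac{(-1)^m}{n-1}\sum_{k<n}K_{h_n}^{(2m)}(X_n-X_k).$$
Their main result is that, with $n\gamma_n\to2$ and a suitable kernel and bandwidth, its MSE is $4c_m(f)/n+o(1/n)$, where
$$c_m(f)=\int[f^{(2m)}]^2f-I(f)^2 .$$
They assume i.i.d. observations, with $p>2$ if $m=0$ and $p>3m+1/2$ if $m\ge1$. An update costs $O(n)$ operations.

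Recursive methods are often applied to streams whose distribution changes. We therefore let $X_t$ have its own density $f_t$, and estimate the current value $I(f_n)$. Let $(e_{jk})$ be a wavelet basis and $\Phi_j(x)=((-1)^me_{jk}^{(m)}(x))_k$. At each resolution level $j$ we run
$$\begin{cases}Q_{j,n}=(1-\gamma_{j,n})^2Q_{j,n-1}+2\gamma_{j,n}(1-\gamma_{j,n})\langle b_{j,n-1},\Phi_j(X_n)\rangle,\\ b_{j,n}=(1-\gamma_{j,n})b_{j,n-1}+\gamma_{j,n}\Phi_j(X_n),\end{cases}\tag{1}$$
and we add up the $Q_{j,n}$. The stepsize depends on the level. A fine level contributes little to $I$, so a lag at that level costs little, while its noise calls for a long memory.

Tracking a finite-dimensional parameter is a classical subject; see Muth (1960), Kalman and Bucy (1961), and Benveniste, Métivier and Priouret (1990). Our stepsizes discretize the Kalman–Bucy gain. Khasminskii and Liptser (2002) track a smooth regression function, and Mazzetto and Upfal (2023) estimate a drifting density. Our lower bounds build on the random perturbations of Ingster (1987) and Bickel and Ritov (1988), and on the van Trees inequality, used for filtering by Bobrovsky and Zakai (1975) and for minimax bounds by Gill and Levit (1995). That localizing a quadratic functional can lower its smoothness threshold has been seen in other models, for instance by Kennedy et al. (2024). We know of no earlier minimax or efficiency theorem for $I(f_n)$ under drift.

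We first determine the minimax rate when the density moves by $O(\delta w^\beta)$ in $w$ steps, $0<\beta\le1$. For drift measured in $L^2$ and a long enough stream, $I(f_n)$ can be tracked at the rate of a scalar parameter exactly when $p\ge2m+\beta/(4\beta+2)$. This is below the Bickel–Ritov threshold.

We then obtain the exact constant for diffusive drift, where $4c_m/n$ becomes $4c_m\delta\coth(n\delta)$. Finally, we give a range of smoothness in which symmetric sliding-window estimators are suboptimal, and we remove the tuning parameters for the long-run average risk. For $\delta=0$ our risk bounds are the known optimal ones, obtained with $O(\log n)$ operations per update. The new statistical content is the case $\delta>0$.

## 2 Assumptions and Main Results

The *path* $(f_t)_{t\ge1}$ is a sequence of densities on $\mathbb R$, random or not. Given the whole path, the $X_t$ are independent with densities $f_t$. Thus the drift does not react to the observations.

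We write $H^r$ and $B^p_{2,\infty}$ for the Sobolev and Besov spaces, and set $\|f\|_*=\|f\|_\infty+\|f\|_{B^p_{2,\infty}}$. Fix an integer $m\ge0$ and real numbers $p>m$, $r\le p$, $\beta\in(0,1]$, $L>0$ and $\Lambda\ge4$. Let $\delta\in[0,1]$.

**(A0)** $(e_{jk})_{j\ge0,k}$ is a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$, with the scaling functions included in level $0$. It is of class $C^S$ and has $S$ vanishing moments, for an integer $S>p+|r|+2m$.

**(A1)** Almost surely, $\|f_t\|_*\le L$ for all $t$.

**(A2)** (Hölder drift.) For all $t,u$, $\ \mathbb E\|f_t-f_u\|_{H^r}^2\le\Lambda\delta^2|t-u|^{2\beta}$.

**(A3)** (Diffusive drift.) Let $\mathcal G_t=\sigma(f_1,\dots,f_t)$, $M_{t+1}=f_{t+1}-\mathbb E(f_{t+1}|\mathcal G_t)$ and $\Delta_t=\int M_{t+1}^2/f_t$, with $0/0=0$. For all $t$,
$$\mathbb E(\Delta_t|\mathcal G_t)\le\delta^2,\qquad \mathbb E\Delta_t^2\le\Lambda\delta^4,\qquad\|\mathbb E(f_{t+1}|\mathcal G_t)-f_t\|_2\le\Lambda\delta^2 .$$

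Assumption (A3) describes a diffusion observed at time steps $\delta^2$, its speed being measured in the Fisher metric. Together with (A1), it implies (A2) with $\beta=1/2$, $r=0$ and a larger $\Lambda$; see (7). Under (A3) we always take these values of $\beta$ and $r$. Assumption (A0) is in force throughout.

We use the notation
$$s=p-m,\qquad\alpha=2p+\tfrac12,\qquad\kappa=\alpha\beta+p-r,$$
$$\rho(n,\delta)=n^{-1}+n^{-4s/\alpha}+\delta^{2/(2\beta+1)}+\delta^{4s/\kappa}.$$
The $\ell^2$ norm is $|\cdot|$, and $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$. Positive constants $c,C$ depend only on the fixed parameters and the basis, never on $n$ or $\delta$. The vector $\theta_j(f)=\int\Phi_jf$ consists of the level-$j$ coefficients of $f^{(m)}$, so $I(f)=\sum_j|\theta_j(f)|^2$.

Level $j$ is started from $Q=0$, $b=0$, and is first updated at time $\lceil2^{j\alpha}\rceil$. Its stepsize is
$$\gamma_{j,n}=1-\frac{\sinh(\lambda_j(n-1))}{\sinh(\lambda_jn)},$$
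read as $1/n$ if $\lambda_j=0$.

**Proposition 1.** *Let (A1)–(A2) hold, $D=2^j$ and $n\ge D^\alpha$. For every $\lambda_j\ge0$,*
$$\big\|Q_{j,n}-|\theta_j(f_n)|^2\big\|_{(2)}\le CD^{2m-p}\Big[\delta D^{-r}\lambda_j^{-\beta}+\big(\lambda_j+\tfrac1n\big)^{1/2}+D^{p+1/2}\big(\lambda_j+\tfrac1n\big)\Big],$$
*where the first term is omitted if $\delta=0$.*

Balancing these terms leads to
$$\lambda_j=\min\Big\{(\delta2^{-jr})^{2/(2\beta+1)},\ (\delta2^{-j(r+p+1/2)})^{1/(\beta+1)}\Big\}.$$
From now on, $\hat I_n$ denotes the estimator
$$\hat I_n=\sum_{j=0}^{J_n}Q_{j,n},\qquad J_n=\max\{j\ge0:\ 2^{j\alpha}\le n,\ \delta2^{j\kappa}\le1\}.\tag{2}$$

**Remark 1.** The estimator uses $p,\beta,r,\delta$, but not $L$, $\Lambda$ or a time horizon. If one stores $\sinh(\lambda_jn)b_{j,n}$ (or $nb_{j,n}$ when $\lambda_j=0$), each observation changes a bounded number of entries per level. An update thus takes $O(\log n)$ arithmetic operations, function evaluations and table accesses. No past observation is read again.

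**Theorem 1 (Minimax rate).** *Let $n\ge1$ and $\delta\in[0,1]$.*

1. *Under (A1)–(A2), $\ \mathbb E(\hat I_n-I(f_n))^2\le C\rho(n,\delta)$.*
2. *For every estimator $T(X_1,\dots,X_n)$, recursive or not, some nonrandom path satisfying (A1)–(A2) has $\mathbb E(T-I(f_n))^2\ge c\rho(n,\delta)$.*
3. *Over the paths satisfying (A1) and (A3), the minimax MSE and the maximal MSE of $\hat I_n$ both have the order of*
$$n^{-1}+n^{-8(p-m)/(4p+1)}+\delta+\delta^{16(p-m)/(8p+1)}.$$

**Remark 2.** The term $\delta^{2/(2\beta+1)}$ is the tracking rate of a scalar parameter. It dominates $\delta^{4s/\kappa}$ if and only if
$$p\ge2m+\frac{\beta-2r}{4\beta+2}.$$
For $r=0$, this threshold is $2m+1/6$ when $\beta=1$, and $2m+1/8$ when $\beta=1/2$.

We turn to the constant. Let $v=\delta\coth(n\delta)$, with $v=1/n$ if $\delta=0$. Then $\max(\delta,1/n)\le v\le\delta+1/n$.

**Theorem 2 (Efficiency under diffusive drift).** *Let $n\to\infty$ and $\delta=\delta_n\to0$.*

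1. *Assume that $p>2m+1/8$ and $n^{-8(p-m)/(4p+1)}=o(v)$. The second condition is automatic if $p>2m+1/4$. Then, uniformly over the paths satisfying (A1) and (A3),*
$$\mathbb E(\hat I_n-I(f_n))^2\le\big(4\,\mathbb Ec_m(f_n)+o(1)\big)\,v,$$
*with equality if $\delta=0$.*
2. *Let $p>m$, let $f_*\in H^{2m}$ be a continuous density with $\|f_*\|_*<L$, and let $\eta_0>0$. Then*
$$\liminf\ v^{-1}\inf_T\ \sup\ \mathbb E(T-I(f_n))^2\ge4c_m(f_*),$$
*where the supremum is over the paths satisfying (A1), (A3) and $\sup_t\|f_t-f_*\|_*\le\eta_0$.*

For $p>2m$, the map $c_m$ is continuous for $\|\cdot\|_*$. Under the conditions of Part 1, $\hat I_n$ is therefore locally asymptotically minimax at each such $f_*$.

These conditions are sharp apart from boundary cases. If $p<2m+1/8$ and $\delta\ge1/n$, or if $n^{-8(p-m)/(4p+1)}/v\to\infty$, Theorem 1 shows that no estimator has maximal MSE $O(v)$. At $p=2m+1/8$ we determine the rate only.

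**Remark 3.** The densities in Corollaries 1 and 2 of Mokkadem and Pelletier (2020) have an integrable, Hölder continuous derivative of some order $l\ge\max(2,3m)$. They are therefore bounded and belong to $H^l$. The case $\delta=0$ of Theorem 2 covers all of them.

**Sliding windows.** One might instead apply an optimal i.i.d. estimator to the most recent observations. This can lose a power of $\delta$.

**Proposition 2.** *Let $T$ be a symmetric function of $X_{n-K+1},\dots,X_n$, where $K\le n$ is nonrandom. Its maximal MSE under (A1)–(A2) is at least $c\,\delta^{4s/(2s+\alpha\beta)}$.*

If $2m-r<p<2m+1/4$, this exponent is smaller than both exponents of $\delta$ in $\rho$. For $\int f^2$ and drift in $L^2$, that is the whole range $0<p<1/4$.

**Unknown drift and smoothness.** For a sequence of estimators $T=(T_n)$, define the long-run average risk
$$\bar R(T)=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E(T_n-I(f_n))^2 .$$

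**Theorem 3.** *There is a recursive estimator $\tilde I$, depending only on $m$ and the basis and using $O(\log^2n)$ operations per update, with the following properties for all $\delta\in(0,1]$ and all parameters allowed by (A0).*

1. *Under (A1)–(A2), $\bar R(\tilde I)\le C(\delta^{2/(2\beta+1)}+\delta^{4s/\kappa})$. No estimator has maximal long-run average risk of smaller order.*
2. *Under (A1) and (A3) with $p>2m+1/8$, $\ \bar R(\tilde I)\le(4\bar c+o(1))\delta$ as $\delta\to0$, uniformly over paths. Here $\bar c=\limsup_NN^{-1}\sum_{n\le N}\mathbb Ec_m(f_n)$.*

## 3 Proofs

We begin with three groups of facts.

*Wavelets.* Let $D=2^j$. The supports of the $e_{jk}$ have bounded overlap, so
$$|\Phi_j(x)|^2\le CD^{2m+1},\qquad\|\langle b,\Phi_j\rangle\|_2\le CD^m|b|.\tag{3}$$
The wavelet characterization of Besov and Sobolev spaces (Meyer, 1992) gives
$$|\theta_j(g)|\le CD^{-s}\|g\|_{B^p_{2,\infty}},\qquad|\theta_j(g)|\le CD^{m-r}\|g\|_{H^r}.\tag{4}$$

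*Weights.* For given $n$ and $\lambda$, let $A(t)=\sinh(\lambda t)/\sinh(\lambda n)$, or $A(t)=t/n$ if $\lambda=0$. Set $a_t=A(t)-A(t-1)$. The $a_t$ are positive and sum to one. Moreover $A$ is convex and $A(t)\le\min\{t/n,e^{-\lambda(n-t)}\}$. Hence
$$\sum_ta_t^2\le A'(n)\le\lambda+\frac1n,\qquad\sum_ta_t(n-t)=\sum_{t<n}A(t)\le\frac1\lambda.\tag{5}$$
By Jensen's inequality and monotonicity,
$$\sum_ta_t^2+\lambda^2\sum_{t<n}A(t)^2\le\int_0^n(A'^2+\lambda^2A^2)=\lambda\coth(\lambda n).\tag{6}$$

*Martingales.* For martingale differences $d_t$ in a Hilbert space, Burkholder's inequality gives $\|\sum d_t\|_{(4)}^2\le C\sum\|d_t\|_{(4)}^2$. Under (A1) and (A3), we have $\|M_{t+1}\|_2^2\le L\Delta_t$, and so
$$\big(\mathbb E\|f_t-f_u\|_2^4\big)^{1/4}\le C\delta|t-u|^{1/2}.\tag{7}$$
Indeed, if $\delta^2|t-u|\le1$, the predictable increments contribute at most $\Lambda\delta^2|t-u|\le\Lambda\delta|t-u|^{1/2}$. Otherwise (7) follows from $\|f_t\|_2^2\le L$.

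### 3.1 Proof of Proposition 1

Take $\lambda=\lambda_j$, and set
$$\tilde a_t=a_t\mathbf 1_{t\ge D^\alpha},\qquad\theta_t=\theta_j(f_t),\qquad\xi_t=\Phi_j(X_t)-\theta_t,\qquad\bar\theta=\sum_t\tilde a_t\theta_t .$$
Induction on (1) gives $Q_{j,n}=\sum_{t\ne u}\tilde a_t\tilde a_u\langle\Phi_j(X_t),\Phi_j(X_u)\rangle$. Therefore
$$Q_{j,n}-|\theta_n|^2=\big(|\bar\theta|^2-|\theta_n|^2\big)-\sum_t\tilde a_t^2|\theta_t|^2+2\sum_t\tilde a_t\langle\xi_t,\bar\theta-\tilde a_t\theta_t\rangle+\sum_{t\ne u}\tilde a_t\tilde a_u\langle\xi_t,\xi_u\rangle .$$

The first term is at most $CD^{-s}|\bar\theta-\theta_n|$ in absolute value. We have $1-\sum\tilde a_t\le D^\alpha/n$. By (4), (A2), (5) and the concavity of $x\mapsto x^\beta$,
$$\|\bar\theta-\theta_n\|_{(2)}\le CD^{m-r}\delta\sum_ta_t(n-t)^\beta+\frac{CD^{\alpha-s}}n\le CD^{m-r}\delta\lambda^{-\beta}+\frac{CD^{\alpha-s}}n.$$
The second term is at most $CD^{-2s}(\lambda+1/n)$ in absolute value.

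For the last two terms, condition on the path. The $\xi_t$ are then independent and centred. By (3) and $f_t\le L$,
$$\mathbb E\langle\xi_t,b\rangle^2\le CD^{2m}|b|^2,\qquad\mathbb E|\xi_t|^2\le CD^{2m+1}.$$
Thus $\mathbb E\langle\xi_t,\xi_u\rangle^2\le CD^{4m+1}$ for $t\neq u$. By orthogonality and (5), the third and fourth terms have second moments at most $CD^{2m-2s}(\lambda+1/n)$ and $CD^{4m+1}(\lambda+1/n)^2$. Since $m-s=2m-p$ and $\alpha-2s=2m+1/2$, the result follows. ∎

### 3.2 Proof of Theorem 1

**Proof of Part 1.** Write $J=J_n$, so that $2^{-4sJ}\asymp n^{-4s/\alpha}+\delta^{4s/\kappa}$. By (4), the levels $j>J$ contribute at most $C2^{-2sJ}$ to $I(f_n)$.

For $j\le J$ and $D=2^j$, set $x_j=\delta D^\kappa\le1$ and $y_j=D^\alpha/n\le1$. Let $\lambda'$ and $\lambda''$ be the two numbers whose minimum is $\lambda_j$. If $\delta>0$, then
$$\delta D^{-r}\lambda'^{-\beta}=\lambda'^{1/2},\qquad\delta D^{-r}\lambda''^{-\beta}=D^{p+1/2}\lambda''.$$
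The bound in Proposition 1 is therefore at most $CD^{2m-p}[\lambda'^{1/2}+D^{p+1/2}\lambda''+n^{-1/2}+D^{p+1/2}/n]$. This equals
$$CD^{-2s}\Big[(x_jD^{-\beta/2})^{1/(2\beta+1)}+x_j^{1/(\beta+1)}+y_j^{1/2}D^{-1/4}+y_j\Big].\tag{8}$$

The sequences $D^{-2s}x_j^{1/(2\beta+1)}$ and $D^{-2s}y_j^{1/2}$ are geometric in $j$. They are largest at $j=0$ or $j=J$, where they are at most $C\rho^{1/2}$. Hence (8) is at most
$$C\rho^{1/2}\Big[D^{-\beta/(4\beta+2)}+x_j^{\beta/((\beta+1)(2\beta+1))}+D^{-1/4}+y_j^{1/2}\Big].$$
Each of these four geometric sequences has a bounded sum over $0\le j\le J$. Minkowski's inequality concludes.

**Proof of Part 2.** Consider two laws $P_0,P_1$ for the path and the observations, the path being nonrandom under $P_0$. Let $\chi^2$ be the chi-square divergence of the law of the observations under $P_1$ from that under $P_0$. Since $|\mathbb E_1T-\mathbb E_0T|\le\chi(\operatorname{Var}_0T)^{1/2}$,
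$$|\mathbb E_1I(f_n)-\mathbb E_0I(f_n)|\le(2+\chi)\max_{i=0,1}\big(\mathbb E_i(T-I(f_n))^2\big)^{1/2}.\tag{9}$$

By dilation, there is a smooth compactly supported density $g_0$ with $\|g_0\|_*<L$ that equals a constant $a>0$ on $[0,1]$. Let $\varphi$ be the $S$-th derivative of a function in $C_c^\infty(0,1)$, with $\|\varphi\|_2=1$. For an integer $D\ge1$ and $\mu\in\mathbb R^D$, set
$$g_\mu(x)=g_0(x)+\sum_{l=1}^D\mu_l\sqrt D\,\varphi(Dx-l+1),\qquad|\mu_l|\le\bar\mu:=\epsilon D^{-p-1/2}.$$
The summands have disjoint supports. Thus $\|g_\mu-g_{\mu'}\|_{H^q}\le CD^q|\mu-\mu'|$ for $q=\pm S$, and by interpolation for all $|q|\le S$. For a small fixed $\epsilon$, each $g_\mu$ is a density with $\|g_\mu\|_*\le L$ and $g_\mu\ge a/2$ on $[0,1]$. Also
$$I(g_\mu)=I(g_0)+\|\varphi^{(m)}\|_2^2D^{2m}|\mu|^2.\tag{10}$$
All paths below have the form $f_t=g_{\mu(t)}$.

*The terms $n^{-1}+\delta^{2/(2\beta+1)}$.* Take $D=1$ and $w=\min\{n,\lceil\delta^{-2/(2\beta+1)}\rceil\}$. Let $h_t=1$ if $w=n$, and $h_t=\min\{1,(t-n+w)_+/w\}$ otherwise. Compare $\mu(t)=\epsilon$ with $\mu(t)=\epsilon(1-w^{-1/2}h_t)$.

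Both paths satisfy (A2) for small $\epsilon$, because $\min(1,x)\le x^\beta$ and, if $w<n$, $w^{-1/2-\beta}\le\delta$. We have $1+\chi^2\le(1+C/w)^w\le C$, and the targets differ by at least $cw^{-1/2}$. By (9), the maximal MSE is at least $c/w$.

*The terms $n^{-4s/\alpha}+\delta^{4s/\kappa}$.* Take $D=2^{J_n}$. If $(2D)^\alpha>n$, set $w=n$ and $h_t=1$. Otherwise $\delta(2D)^\kappa>1$, and we set $w=\lfloor D^\alpha\rfloor\le n$ and $h_t=\min\{1,(t-n+w)_+/w\}$.

Under $P_0$ let $\mu(t)=0$. Under $P_1$ let $\mu_l(t)=\pm\bar\mu h_t$, with independent fair signs drawn once for each $l$. In the first case these paths are constant. In the second,
$$\|f_t-f_u\|_{H^r}\le C\epsilon D^{r-p}w^{-\beta}|t-u|^\beta\le C\epsilon\delta|t-u|^\beta,$$
so each of them satisfies (A2).

Let $\mu'$ be an independent copy of $\mu$. The variables $\sum_{t\le n}\mu_l(t)\mu'_l(t)$, $l\le D$, are independent, symmetric and bounded by $w\bar\mu^2$. Consequently
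$$1+\chi^2=\mathbb E\prod_{t\le n}\Big(1+\frac{\langle\mu(t),\mu'(t)\rangle}a\Big)\le\mathbb E\exp\Big(\frac1a\sum_{l,t}\mu_l(t)\mu'_l(t)\Big)\le\exp\Big(\frac{Dw^2\bar\mu^4}{2a^2}\Big)\le C.\tag{11}$$
By (10), the targets differ by $cD^{-2s}$. By (9), one of these nonrandom paths has MSE at least $cD^{-4s}$.

**Proof of Part 3.** The upper bound follows from (7) and Part 1, with $\kappa=2p+1/4$.

For the lower bound $cD^{-4s}$, only the second case above needs a change. Let $k=\lfloor\sqrt w\rfloor$, and let $W_1,\dots,W_D$ be independent simple random walks, started at $0$ and absorbed at $\pm k$. Set
$$\mu_l(t)=\bar\mu\,W_l((t-n+w)_+)/k.$$
The path is a martingale, and $\Delta_t\le2D\bar\mu^2/(ak^2)\le C\epsilon^2D^{-2\kappa}\le\delta^2$ for small $\epsilon$. So (A3) holds. The proof of (11) is unchanged.

If $\tau$ is the absorption time, then $\mathbb EW_l(w)^2=\mathbb E(\tau\wedge w)$. This is at least $w\,\mathbb P(\tau>w)$ and at least $k^2\,\mathbb P(\tau\le w)$, hence at least $k^2/2$. Now (9) and (10) give the bound $cD^{-4s}$.

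It remains to obtain the bound $cv$. We apply Part 2 of Theorem 2, whose proof does not use the present theorem, with $f_*=g_0$. Here $c_m(g_0)>0$: otherwise $g_0^{(2m)}$ would be constant on $\{g_0>0\}$, hence zero by continuity, which is impossible. This gives the bound for $v$ below some $v_0>0$. If $v\ge v_0$, then $D$ is bounded and $cD^{-4s}$ suffices. ∎

### 3.3 Proof of Theorem 2

**Proof of Part 1.** The assumptions give $2^{-4sJ}=o(v)$, where $J=J_n$. Fix $J_0$ and set $\omega=2^{-J_0(p-2m)}$. Below, $C$ does not depend on $J_0$. The symbols $O$ and $o$ may depend on $J_0$, but are uniform over paths.

*High levels.* The first and third terms of (8) add up to $CD^{2m-p}(\delta^{1/2}+n^{-1/2})$. Their sum over $j>J_0$ is at most $C\omega\sqrt v$. For the other two terms, bound $D^{-2s}x_j^{3/5}$ and $D^{-2s}y_j^{3/5}$ by their values at $j=0$ and $j=J$. This gives
$$\sum_{j\le J}D^{-2s}(x_j^{2/3}+y_j)\le C(\delta^{3/5}+n^{-3/5}+2^{-2sJ})=o(\sqrt v).\tag{12}$$
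The levels $j>J_0$, including those omitted from (2), thus contribute at most $(C\omega+o(1))\sqrt v$ to $\|\hat I_n-I(f_n)\|_{(2)}$.

*Low levels.* Eventually $J\ge J_0$ and $\lambda_j=\delta$ for all $j\le J_0$. Let $\Phi=(\Phi_j)_{j\le J_0}$, which is bounded. Set $\theta_t=\int\Phi f_t$, $\xi_t=\Phi(X_t)-\theta_t$ and $e=\sum_ta_t\Phi(X_t)-\theta_n$, using the weights for $\lambda=\delta$. The diagonal terms have total weight $O(v)$, and the observations preceding the start of a level have total weight $O(1/n)$. Hence
$$\sum_{j\le J_0}Q_{j,n}-|\theta_n|^2=2\langle\theta_n,e\rangle+|e|^2+O(v).\tag{13}$$

Summation by parts gives $e=\sum_ta_t\xi_t-\sum_{t<n}A(t)(\theta_{t+1}-\theta_t)$. Let $t_0=\max\{1,n-\lceil\delta^{-3/2}\rceil\}$, with $t_0=1$ if $\delta=0$. The terms with $t<t_0$ contribute $O(\delta^{-1}e^{-\delta^{-1/2}})=O(\delta)$. By (A3) and (5), the predictable increments also contribute $O(\delta)$. Therefore $e=e'+O(\delta)$, where
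$$e'=\sum_{t_0\le t\le n}a_t\xi_t-\sum_{t_0\le t<n}A(t)\int\Phi M_{t+1}.$$
Burkholder's inequality and (6) give $\|e'\|_{(4)}=O(\sqrt v)$, while (7) gives $\|\theta_n-\theta_{t_0}\|_{(4)}=O(\delta^{1/4})$. So (13) equals $2\langle\theta_{t_0},e'\rangle$ up to a term of $L^2$ norm $o(\sqrt v)$.

The function $g=\langle\theta_{t_0},\Phi\rangle$ is $\mathcal G_{t_0}$-measurable, and
$$\langle\theta_{t_0},e'\rangle=\sum_{t_0\le t\le n}a_t\Big(g(X_t)-\int gf_t\Big)-\sum_{t_0\le t<n}A(t)\int gM_{t+1}.$$
All summands are mutually orthogonal. Write $V_t(g)=\int g^2f_t-(\int gf_t)^2$. Since $\int M_{t+1}=0$, the Cauchy–Schwarz inequality gives $(\int gM_{t+1})^2\le V_t(g)\Delta_t$. By (A3) and (6),
$$\mathbb E\langle\theta_{t_0},e'\rangle^2\le v\max_{t_0\le t\le n}\mathbb EV_t(g),\tag{14}$$
with equality if $\delta=0$.

Both $\|g\|_\infty$ and $\|g\|_2$ are $O(1)$. By (7), $\mathbb EV_t(g)=\mathbb EV_n(\langle\theta_n,\Phi\rangle)+o(1)$ uniformly in $t\in[t_0,n]$. Differentiating the wavelet expansion of $f_n^{(m)}$ and using (3)–(4) yields
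$$\|\langle\theta_n,\Phi\rangle-(-1)^mf_n^{(2m)}\|_2\le C\sum_{j>J_0}2^{j(m-s)}\le C\omega.$$
Moreover $V_n((-1)^mf_n^{(2m)})=c_m(f_n)\le C$. The maximum in (14) is therefore within $C\omega+o(1)$ of $\mathbb Ec_m(f_n)$. Combine the two groups of levels by the triangle inequality, let $n\to\infty$, and then let $J_0\to\infty$.

**Proof of Part 2.** *A submodel.* Let $g_*=(-1)^mf_*^{(2m)}$. Choose $\phi\in C_c^\infty(\{f_*>0\})$ with $\int\phi=0$ and $\int\phi^2/f_*=1$. Smooth compactly supported functions are dense in $L^2(\{f_*>0\},dx/f_*)$, and $\phi\mapsto\int\phi$ is continuous on that space. By approximating $(g_*-I(f_*))f_*$, we can make $(\int\phi g_*)^2$ arbitrarily close to $c_m(f_*)$.

Fix $\epsilon\in(0,1/10)$ and $K\ge1$. Take $\eta>0$ so small that, for $|u|\le2\eta$, the function $f_*+u\phi$ is a density satisfying both norm constraints and $\int\phi^2/(f_*+u\phi)\le1+\epsilon$. Let $\Psi$ be smooth, with $|\Psi|\le2\eta$, $|\Psi'|\le1$ and $\Psi(u)=u$ on $[-\eta,\eta]$. Set
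$$f_t=f_*+\Psi(\mu_t)\phi,\qquad\psi(u)=I(f_*+\Psi(u)\phi).$$

*A prior.* By smoothly truncating a centred normal density of variance $(1+3\epsilon/2)^{-1}$, we obtain a symmetric, smooth, compactly supported density with variance at most $(1+\epsilon)^{-1}$, fourth moment at most $3$, and Fisher information at most $1+2\epsilon$. Let the $\zeta_t$ be i.i.d. with this density. We define a prior and a direction $B$ as follows.

- If $n\delta\le K$, set $t_1=1$. Draw $\mu_1$ independently from a fixed smooth density supported in $[-\eta/2,\eta/2]$ with finite Fisher information. Let $B(t)=\cosh(\delta t)/\cosh(\delta n)$.
- If $n\delta>K$, set $t_1=n-\lfloor K/\delta\rfloor$ and $\mu_t=0$ for $t\le t_1$. Let $B(t)=\sinh(\delta(t-t_1)_+)/\sinh(\delta(n-t_1))$.

In both cases, $\mu_{t+1}=\mu_t+\delta\zeta_t$ for $t_1\le t<n$.

*The van Trees argument.* We may assume that $T$ takes its values in the range of $\psi$. Let $q$ be the joint density of the random coordinates of $\mu$ and of the observations. Let $\partial_B$ denote differentiation in $\mu$ in the direction $(B(t))_t$. When $\delta=0$, the only random coordinate is $\mu_1$ and $B\equiv1$. Since $B(n)=1$, integration by parts gives
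$$\mathbb E[(T-\psi(\mu_n))\,\partial_B\log q]=\mathbb E\psi'(\mu_n).$$
The scores of the initial value, the increments and the observations are orthogonal. Hence
$$\mathbb E(\partial_B\log q)^2\le O(1)+(1+2\epsilon)\int_0^n(B^2+\delta^{-2}B'^2),$$
where the term in $B'$ is absent if $\delta=0$. The integral equals $1/v$ in the first case. In the second it equals $\delta^{-1}\coth(\delta(n-t_1))\le(\coth^2K+o(1))/v$. By the Cauchy–Schwarz inequality,
$$\mathbb E(T-\psi(\mu_n))^2\ge v\,\frac{(\mathbb E\psi'(\mu_n))^2}{(1+2\epsilon)\coth^2K+o(1)}.\tag{15}$$

*An admissible path.* The walk has at most $K/\delta$ steps, each of size $O(\delta)$. By Hoeffding's maximal inequality, it leaves $[-3\eta/4,3\eta/4]$ with probability at most $2e^{-c'/\delta}=o(v)$, where $c'>0$ does not depend on $n$ or $\delta$. This probability is zero if $\delta=0$. In particular,
$$|\mathbb E\psi'(\mu_n)|\ge2\Big|\int\phi g_*\Big|-2\eta I(\phi)-o(1).$$

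Stop the walk at its exit time or at time $n$, whichever comes first. For small $\delta$ it stays in $[-\eta,\eta]$. The resulting path is a martingale with $\Delta_t\le(1+\epsilon)\delta^2\zeta_t^2$, so it satisfies (A3). Since the loss is bounded, stopping changes the left side of (15) by $o(v)$. Let $n\to\infty$, then $\eta\to0$, $\epsilon\to0$ and $K\to\infty$, and finally optimize over $\phi$. ∎

### 3.4 Proof of Proposition 2

Part 2 of Theorem 1, applied to constant paths and $K$ observations, bounds the maximal MSE below by $cK^{-4s/\alpha}$. This settles the case $K=1$.

For $K\ge2$, use the family $g_\mu$ with $D=1$, and set $z=\min(1,\delta K^\beta)$. Across the window, let $\mu(t)$ move linearly from $\epsilon$ to $\epsilon(1-z)$, or from $\epsilon(1-z)$ to $\epsilon$. Keep it constant before and after the window. Both paths satisfy (A2) for small $\epsilon$.

By symmetry, $T$ has the same law under both paths. By (10), the targets differ by at least $cz$. The maximal MSE is therefore at least $c\max\{K^{-4s/\alpha},z^2\}$. Comparing $K$ with $\delta^{-\alpha/(2s+\alpha\beta)}$ gives the result. ∎

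### 3.5 Proof of Theorem 3

We use the following result (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Suppose that the outcomes and the predictions of $k$ experts lie in $[-U,U]$. Average the predictions with weights proportional to $\exp(-\ell/(8U^2))$, where $\ell$ is the expert's past cumulative squared loss. Then, for every sequence and every horizon, the cumulative squared loss exceeds that of each expert by at most $8U^2\log k$.

*Construction.* Enumerate all finite tuples $(\lambda_0,\dots,\lambda_J)$ of positive rationals, so that the $i$-th has length at most $i$. Expert $i$ runs (1) with these rates on the stream $X_{2^i},X_{2^i+1},\dots$, with all its levels started at once, and reports $\sum_jQ_j$. For $k\ge1$ and $2^k\le n<2^{k+1}$, define the outcome
$$Z_n=\sum_{j:\,2^{j(2m+1)}\le k}\langle\Phi_j(X_{n+1}),\Phi_j(X_{n+2})\rangle .$$
By (3), $|Z_n|\le U:=C_0k$, where $C_0$ depends only on $m$ and the basis.

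During this period, clip the first $k$ experts to $[-U,U]$ and aggregate them afresh, separately for even and odd $n$. This is possible because $Z_{n-2}$ is known at time $n$. Call the result $\tilde I_n$, and set $\tilde I_1=0$. An update costs $O(k^2)$ operations.

*Upper bounds.* Let $\|Y\|_{\rm av}=\limsup_N(N^{-1}\sum_{n\le N}\mathbb EY_n^2)^{1/2}$, which satisfies the triangle inequality. Let $z_n$ be the expectation of $Z_n$ given the path. For any square integrable $T(X_1,\dots,X_n)$,
$$\mathbb E(T-Z_n)^2=\mathbb E(T-z_n)^2+\mathbb E(Z_n-z_n)^2.$$
The total regret up to time $N$ is $O(\log^4N)$, and clipping does not increase the distance to $z_n$. Thus $\|\tilde I-z\|_{\rm av}\le\|T-z\|_{\rm av}$ for every expert $T$.

Since $\delta>0$, $J_n$ is eventually equal to a constant $J$, and every $\lambda_j$ is positive. As $n\to\infty$, the weights $(a_{n-u})_{u\geq0}$ converge in $\ell^1$ to $((1-e^{-\lambda})e^{-\lambda u})_{u\geq0}$, whatever the starting time. This limit is continuous in $\lambda>0$, and each $\Phi_j$ is bounded. Hence some experts are arbitrarily close to $\hat I$ for $\|\cdot\|_{\rm av}$. Writing $I$ for the sequence $(I(f_n))$, we obtain
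$$\bar R(\tilde I)^{1/2}\le\bar R(\hat I)^{1/2}+2\|z-I\|_{\rm av}.$$
By (4) and (A2),
$$\|z-I\|_{\rm av}\le C\sum_{j\ge0}2^{-2sj}\min\{1,\delta2^{j(p-r)}\}\le C\sum_{j\le J}2^{-2sj}x_j+C2^{-2sJ}.$$
The summation of (8) shows that this is at most $C(\delta^{1/(2\beta+1)}+\delta^{2s/\kappa})$. In the setting of Part 2 it is $o(\sqrt\delta)$, by (12). Both upper bounds now follow from Theorems 1 and 2.

*Lower bound.* Take either construction in Part 2 of Theorem 1, with the values of $D$ and $w$ obtained for large $n$. Divide time into blocks of length $3w$. In each block, let $h_t$ rise linearly from $0$ to $1$, stay at $1$, and return linearly to $0$, with $w$ steps for each phase. Independently in each block, choose $P_0$ or $P_1$ with equal probabilities, drawing fresh signs.

The earlier estimates show that this random path satisfies (A1)–(A2) for small $\epsilon$. At a time in the middle phase, the previous blocks are independent of the current one. The divergence $\chi^2$ remains bounded, since $w$ is replaced by at most $2w$. The MSE is the mean of the two risks in (9), so the corresponding lower bound holds at one third of all times. The two constructions give $c\delta^{2/(2\beta+1)}$ and $c\delta^{4s/\kappa}$. ∎
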